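# Non-asymptotic confidence intervals for MCMC with an optimal second-order term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein-type confidence intervals used in Markov chain Monte Carlo (MCMC) require a bounded function $f$, and their width has a term of order $\|f\|_\infty/(n\gamma)$, where $n$ is the run length and $\gamma$ the spectral gap. We show that a different estimator removes both the requirement and the term. For a reversible chain and any square integrable $f$ with asymptotic variance $\sigma^2$, our estimator errs by $t$ or more with probability at most $2\exp\{-nt^2/(2\sigma^2+Kt^2/\gamma)\}$, where $K$ is an absolute constant. This holds for all $n$ and $t$, and both the leading constant and the order of the second term are optimal. For non-reversible chains we prove a similar bound under a fourth moment condition. When the stationary variance is given instead of $\sigma^2$, we find the exact minimax error exponent at every precision $t$, and attain it with an explicit finite-sample bound.

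## 1 Introduction

Let $X_1,X_2,\ldots$ be a Markov chain with stationary distribution $\pi$, and suppose that we want to compute $\mu:=\mathbb E_\pi f$. The standard MCMC estimate discards $t_0$ states and averages the remaining $n:=N-t_0$:
$$Z:=\frac1n\sum_{i=t_0+1}^N f(X_i).$$
How short can a confidence interval for $\mu$ be, if it must be valid at the run length actually used?

Gyori and Paulin (2012) build such intervals from two inequalities based on Paulin (2015). Let $V_f$ and $\sigma^2$ be the variance and the asymptotic variance of $f$, and assume that $|f-\mu|\le B$. For stationary reversible and non-reversible chains, respectively,
$$\mathbb P(|Z-\mu|\ge t)\le 2\exp\left[-\frac{nt^2}{2(\sigma^2+0.8V_f)+10Bt/\gamma}\right],\tag{1.1}$$
$$\mathbb P(|Z-\mu|\ge t)\le 2\exp\left[-\frac{(n-1/\gamma_{\rm ps})\gamma_{\rm ps}t^2}{8V_f+20Bt}\right].\tag{1.2}$$
The terms containing $B$ can dominate at realistic run lengths. For unbounded $f$ with finite variance, they use Chebyshev's inequality instead.

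Our main result, Theorem 2.2, says that in (1.1) the term $0.8V_f$ can be deleted and *the range $B$ can be replaced by a constant multiple of the precision $t$*. Only a finite variance is needed. At error probability $2e^{-u}$, the half-width becomes
$$\sigma\sqrt{\frac{2u}{n-Ku/\gamma}}.\tag{1.3}$$
This exceeds $\sigma\sqrt{2u/n}$ by a term of order $n^{-3/2}$, whereas a Bernstein bound leaves a term of order $n^{-1}$ even with the correct variance. Theorem 2.3 is a version for non-reversible chains. Theorem 2.4 gives the exact exponent in terms of $V_f$, and implies (1.2) with $6t^2$ in place of $20Bt$.

These bounds are for M-estimators computed from the same run, tuned with the parameters that are needed anyway to write down the interval. Replacing $Z$ is unavoidable, even for independent samples of an indicator. If its mean is $p<1/2$, Cramér's theorem gives $Z$ the exponent $t^2/(2\sigma^2)-(1-2p)t^3/(6\sigma^4)+O(t^4)$, while our exponent has no cubic term.

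The rest of this section fixes notation and reviews earlier work. Section 2 states the bounds, and Section 3 constructs the estimators and gives an example. The main proofs are in the Appendix.

### 1.1 Basic definitions

We regard the kernel $P$ as an operator on $L^2(\pi)$, and set $\Pi h:=\pi(h)=\mathbb E_\pi h$. Norms without a subscript are $L^2$ norms or $L^2$ operator norms. The *spectral gap* of a reversible chain and the *pseudo spectral gap* of a general chain are
$$\gamma:=1-\sup_{\pi(h)=0,\ \|h\|=1}\langle h,Ph\rangle\le2,\qquad \gamma_{\rm ps}:=\max_{k\ge1}\frac{1-\|P^k-\Pi\|^2}{k}\le1.$$
We put $V_f:=\operatorname{Var}_\pi f$ and $\sigma^2:=\lim_n n^{-1}\operatorname{Var}_\pi(f(X_1)+\dots+f(X_n))$. For $X_1\sim q$, the burn-in error is $E(t_0):=d_{\rm TV}(qP^{t_0},\pi)$.

### 1.2 Previous results on the error of MCMC estimates

**Bounds for the empirical average.** Spectral Bernstein inequalities go back to Lezaud (1998). León and Perron (2004) proved the optimal Hoeffding bound by comparison with the kernel $\lambda I+(1-\lambda)\Pi$, and Miasojedow (2014) extended it to general state spaces. We use this comparison in Theorem 2.4. Jiang, Sun and Fan (2018) obtained a Bernstein inequality with variance term $V_f(1+\lambda)/(1-\lambda)$, where $\lambda=\|P-\Pi\|$. Huang and Li (2024) and Zhu (2026) weakened the gap assumption. Lemańczyk (2018) and Durmus et al. (2023) proved bounds whose Gaussian part is a constant multiple of $\sigma^2$. None of these gives exponential bounds from a spectral gap and a finite variance alone, which is impossible for $Z$.

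**Bounds for robust estimators.** For independent samples with finite variance, Catoni (2012) attained the Gaussian constant with an M-estimator, and our estimators are of his type. Devroye et al. (2016) and Lee and Valiant (2022) treat unknown variance. Van Parys and Zwart (2026) showed that the two-point lower bound gives the exact exponent at fixed precision, so the exponent in Theorem 2.4 is known for independent samples. For dependent data, medians of averages have been used by Niemiro and Pokarowski (2009) and by Lovas and Tukora (2026). That method loses a constant factor already in the leading term.

## 2 Concentration bounds

**Assumption 2.1.** The chain is time homogeneous, with a Polish state space and stationary distribution $\pi$, and $f\in L^2(\pi)$. The initial distribution $q$, the integers $N>t_0\ge0$ and the precision $t>0$ are arbitrary.

In the next two theorems, $K$ is an absolute constant, $\bar\sigma>0$ is any upper bound on $\sigma$, and the gaps may be replaced by positive lower bounds.

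### 2.1 Reversible chains

**Theorem 2.2 (Second-order bound for reversible chains).** *If the chain is reversible with spectral gap $\gamma>0$, the estimator $\hat Z$ of Section 3.2 satisfies*
$$\mathbb P_q(|\hat Z-\mu|\ge t)\le2\exp\left[-\frac{nt^2}{2\bar\sigma^2+Kt^2/\gamma}\right]+E(t_0).\tag{2.1}$$

The function enters only through its asymptotic variance. No bound on $V_f$ or on the absolute spectral gap is used.

### 2.2 Non-reversible chains

**Theorem 2.3 (Second-order bound for non-reversible chains).** *Suppose that $\gamma_{\rm ps}>0$ and $\|f-\mu\|_4\le D$, where $D>0$. Let $\tau:=1/\gamma_{\rm ps}+D^2/(\gamma_{\rm ps}\bar\sigma)^2$. The estimator $\hat Z$ of Section 3.2 satisfies*
$$\mathbb P_q(|\hat Z-\mu|\ge t)\le2\exp\left[-\frac{nt^2}{2\bar\sigma^2+K\tau t^2}\right]+E(t_0).\tag{2.2}$$

**Remark.** Let $n\gamma_{\rm ps}\ge4Ku$ and choose $\bar\sigma^2=\sigma^2+4KD^2u/(n\gamma_{\rm ps}^2)$. Then $K\tau u/n\le1/2$, so the half-width at error probability $2e^{-u}+E(t_0)$ satisfies $t^2\le(2\bar\sigma^2u/n)(1+2K\tau u/n)$. Since $\sigma^2\le4V_f/\gamma_{\rm ps}$ (Paulin, 2015), this gives
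$$t^2\le\frac{2\sigma^2u}{n}+32K\left(\frac{Du}{n\gamma_{\rm ps}}\right)^2.$$
Thus the exact asymptotic variance replaces the proxy in (1.2), and the two terms of a Bernstein interval are added in squares.

### 2.3 The exact exponent in terms of the variance

For $\lambda\in[0,1)$ and $V>0$, define
$$\kappa:=\sqrt{\frac{V}{V+t^2}},\qquad \beta:=\frac{(1-\lambda)\kappa}2+\sqrt{\lambda+\frac{(1-\lambda)^2\kappa^2}4}.\tag{2.3}$$

**Theorem 2.4 (Exact exponent).** *Let $V_f\le V$. Suppose that either $\|P-\Pi\|\le\lambda$, or the chain is reversible and $\gamma\ge1-\lambda$. The estimator $\tilde Z$ of Section 3.3 satisfies*
$$\mathbb P_q(|\tilde Z-\mu|\ge t)\le\beta^n+E(t_0),\qquad\text{and}\qquad \beta\le\exp\left[-\frac{1-\lambda}{1+\lambda}\cdot\frac{t^2}{2V+\frac32t^2}\right].\tag{2.4}$$

**Corollary 2.5.** *Let $V_f\le V$ and $\gamma_{\rm ps}>0$, and let $k$ attain the maximum defining $\gamma_{\rm ps}$. If $\tilde Z$ is computed from every $k$th state, with $\lambda=\sqrt{1-k\gamma_{\rm ps}}$, then*
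$$\mathbb P_q(|\tilde Z-\mu|\ge t)\le\exp\left[-\frac{n\gamma_{\rm ps}t^2}{8V+6t^2}\right]+E(t_0).$$

*Proof.* There are $\lceil n/k\rceil$ such states, and $(1-\lambda)/(1+\lambda)\ge(1-\lambda^2)/4=k\gamma_{\rm ps}/4$. ∎

With $V=V_f$, this is smaller than the bound (1.2) throughout the non-trivial range $t\le B$.

### 2.4 Lower bounds

Here an estimator is any function of the observed run and of independent randomness. It may depend on $\lambda$, $V$ and $t$.

**Theorem 2.6.** *Fix $\lambda\in[0,1)$ and $V,t>0$. There are two stationary reversible chains on a two-point space, and a function $f$, such that both chains have*
$$\|P-\Pi\|=\lambda,\quad\gamma=1-\lambda,\quad\gamma_{\rm ps}=1-\lambda^2,\quad V_f=V,\quad\sigma^2=\frac{1+\lambda}{1-\lambda}V,$$
*and every estimator errs by $t$ or more with probability at least $\beta^ne^{-O(\sqrt n)}$ under one of them. Moreover:*

1. *if $\gamma\le1/2$, then $\log(1/\beta)\le t^2/(2\sigma^2+t^2/\gamma)$;*
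2. *$\lim_{\lambda\to1}(1-\lambda)/\log(1/\beta)=4V/t^2+3+O(t^2/V)$.*

Hence the exponent in Theorem 2.4 is exact for all $\lambda$, $V$ and $t$. By part 1 and Theorem 2.2, for all $\sigma,t>0$ and $\gamma\le1/2$, the best exponent for reversible chains lies between
$$\frac{t^2}{2\sigma^2+Kt^2/\gamma}\qquad\text{and}\qquad\frac{t^2}{2\sigma^2+t^2/\gamma}.$$
By part 2, Theorem 2.2 requires $K\ge3$. Also, the constant 8 in Corollary 2.5 cannot be lowered, and with 8 fixed, neither can 6.

## 3 Construction of the estimators

### 3.1 Burn-in and estimating equations

Write $Y_i:=X_{t_0+1+i}$. The law of $(Y_0,\dots,Y_{n-1})$ is within $E(t_0)$ of the stationary law in total variation. It therefore suffices to prove the bounds for a stationary chain, which we assume from now on.

Let $\Psi$ be a continuous non-increasing function computed from the run. Draw an independent $\zeta$ with $\mathbb P(\zeta\le x)=1/(1+e^{-2x})$. The *estimator associated with $\Psi$* is $\sup\{\theta:\Psi(\theta)\ge\zeta\}$, or $Z$ if this is not finite. The random threshold saves a factor of two, as in Huber (2019).

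**Lemma 3.1.** *This estimator errs by $t$ or more with probability at most $\frac12\mathbb Ee^{\Psi(\mu+t)}+\frac12\mathbb Ee^{-\Psi(\mu-t)}$.*

*Proof.* The error is less than $t$ whenever $\Psi(\mu+t)<\zeta<\Psi(\mu-t)$. The variable $\zeta$ is symmetric, and $\mathbb P(\zeta\le x)\le e^x/2$. ∎

### 3.2 The estimator $\hat Z$

For Theorems 2.2 and 2.3, respectively, set
$$\ell:=\lceil3/\gamma\rceil,\qquad \ell:=\left\lceil\frac6{\gamma_{\rm ps}}+\Big(\frac{14D}{\gamma_{\rm ps}\bar\sigma}\Big)^2\right\rceil,$$
and let $\bar\ell:=\ell+1/2$. Let $\delta_0$ be the absolute constant of Section A.1.

1. Replace $t$ by $\min(t,\delta_0\bar\sigma/\sqrt{\bar\ell})$. Put $\alpha:=t/(\bar\sigma^2+t^2)$, $\delta:=\sqrt{\alpha t\bar\ell}$ and $r:=\lfloor(n-1)/\bar\ell\rfloor$. If $r<1/\delta$, return $Z$.
2. Draw $\ell_1,\dots,\ell_r$ independently and uniformly from $\{\ell,\ell+1\}$, conditioned on $\sum_j\ell_j\le r\bar\ell$. Cut consecutive *pieces* of these lengths from the start of $\{1,\dots,n-1\}$.
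3. Group consecutive pieces into *batches*, each having between $1/\delta$ and $3/\delta$ pieces.
4. With $\psi(y):=\operatorname{arsinh}(\max(-1,\min(y,1)))$, return the estimator associated with
$$\Psi(\theta):=\sum_{\text{batches }\mathcal B}\psi\left(\alpha\sum_{i\in\mathcal B}\Big(\frac{f(Y_{i-1})+f(Y_i)}2-\theta\Big)\right).$$

The random lengths deal with spectrum near $-1$. The half weights make each sum invariant under time reversal.

**Remark (Outline of the proof).** Batching has two costs: it ignores the dependence across batch boundaries, and it applies a non-linear function to sums of variance of order $\delta$. Direct estimates put each relative cost at $O(\delta)$, while the theorems need $O(\delta^2)$. To obtain this, we keep the remainder in Catoni's inequality $e^{\psi(y)}\le1+y+y^2/2$ and bound its mean from below. One part of this mean cancels the cost of non-linearity. The other part grows with the tails of $f$, and pays for the boundaries.

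### 3.3 The estimator $\tilde Z$

Let $\omega(y):=y+\sqrt{1+y^2}$ and $\tilde\alpha:=t/\sqrt{V(V+t^2)}$. We define $\tilde Z$ as the estimator associated with
$$\Psi(\theta):=\sum_{i=0}^{n-1}\tilde\psi\big(\tilde\alpha(f(Y_i)-\theta)\big),\qquad\tilde\psi(y):=\log\frac{\lambda+\beta\,\omega(y)}{\beta+\lambda\,\omega(y)}.$$
By (2.3), $\beta^2-\lambda=(1-\lambda)\kappa\beta$ and $\lambda<\beta<1$. Since $\omega(-y)=1/\omega(y)$, the function $\tilde\psi$ is odd and increasing. No batching is needed.

### 3.4 An example

For their logistic regression example at 30°F, Gyori and Paulin report $n=8000$, $\gamma=0.0603$, $V_f=5.19\cdot10^{-7}$ and $\sigma^2=1.58\cdot10^{-5}$. There $f$ has range $(0,1)$, so $B\ge1/2$. Treating their estimates as exact and neglecting $E(t_0)$ gives the following 95% half-widths.

| Method | Half-width |
|---|---|
| Bernstein bound (1.1) | more than $3.8\cdot10^{-2}$ |
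| Chebyshev bound | $2.0\cdot10^{-4}$ |
| Theorem 2.4 | $1.13\cdot10^{-4}$ |
| Normal approximation (no guarantee) | $0.87\cdot10^{-4}$ |

## Final remarks

For reversible chains, the asymptotic variance and the spectral gap determine the best error exponent up to the constant in the second-order term. We have not evaluated $K$, and the value given by the proof is large. For numerical work, Theorem 2.4 and Corollary 2.5 are the usable statements. We do not know whether $K=3$ is attainable, or whether a second moment suffices in Theorem 2.3. Like (1.1) and (1.2), our bounds take the variance and gap parameters as given, and do not include the error of estimating them.

## Appendix

### A.1 Proof of Theorems 2.2 and 2.3

Consider a stationary Markov additive sequence $(W_0,z_1,W_1,z_2,\dots)$. This means that $W_j\sim\pi$, that $z_j$ is real, and that the law of $(z_j,W_j)$ given all preceding variables is a fixed kernel evaluated at $W_{j-1}$. Let $Q$ be the transition operator of $(W_j)$. Suppose that
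$$z_j=\xi_j+g(W_{j-1})-g(W_j),\qquad\mathbb E[\xi_j\mid W_{j-1}]=0,\qquad\pi(g)=0.\tag{A.1}$$
Put $\Phi(x):=x^4\wedge x^2$. Given $\delta>0$, define $\rho>0$ by $\rho^4:=\mathbb E\Phi(\xi_1)+\delta^4$.

**Proposition A.1.** *There are absolute constants $\delta_0,C_1>0$ with the following property. Suppose that $\delta\le\delta_0$ and*
$$\|Q-\Pi\|\le\tfrac18,\qquad\|\xi_1\|\le\delta,\qquad\|g\|\le\delta,\qquad\mathbb E\Phi(z_1)\le256\rho^4.\tag{A.2}$$
*Let $r\ge\delta^{-2}$, and partition $\{1,\dots,r\}$ into intervals $J$ with $1/\delta\le|J|\le3/\delta$. Then*
$$\mathbb E\exp\sum_J\psi\Big(\sum_{j\in J}(z_j-\delta^2)\Big)\le\exp\Big[-\frac{r\delta^2}2(1-C_1\delta^2)\Big].$$

We prove this in Section A.2. Put $C_2:=C_1+2$, and decrease $\delta_0$ so that $C_2\delta_0^2\le1/4$.

Since $Q-\Pi$ has norm at most 2 on $L^1$ and on $L^\infty$, the Riesz–Thorin theorem gives
$$\|Q-\Pi\|\le\tfrac18\quad\Longrightarrow\quad\|Q-\Pi\|_{L^p\to L^p}\le\tfrac12\quad\text{for }p\in\{\tfrac43,2,4\}.\tag{A.3}$$

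*Proof of Theorems 2.2 and 2.3.* Assume first that $t\le\delta_0\bar\sigma/\sqrt{\bar\ell}$, so that $\delta\le\delta_0$. For now let the $\ell_j$ be independent, without conditioning, and let the stationary chain $(Y_i)$ run forever. With $\bar f:=f-\mu$, define
$$W_j:=Y_{\ell_1+\dots+\ell_j},\qquad z_j:=\alpha\sum_{i\in\text{piece }j}\frac{\bar f(Y_{i-1})+\bar f(Y_i)}2-\alpha t(\ell_j-\bar\ell).$$
This is a stationary Markov additive sequence with $Q=P^\ell(I+P)/2$. The sum inside the exponential in Proposition A.1 is $\Psi(\mu+t)$.

*The martingale part.* We use the decomposition of Gordin (1969). Under either gap assumption, there is a centred $\hat f\in L^2(\pi)$ with $\hat f-P\hat f=\bar f$. With $G:=(\hat f+P\hat f)/2$,
$$\frac{\bar f(Y_{i-1})+\bar f(Y_i)}2=\big[\hat f(Y_i)-P\hat f(Y_{i-1})\big]+G(Y_{i-1})-G(Y_i).$$
The brackets are martingale differences of variance $\sigma^2$. Hence (A.1) holds with $g=\alpha G$, and $\mathbb E\xi_1^2=\alpha^2(\sigma^2\bar\ell+t^2/4)\le\delta^2$. We check the rest of (A.2) in each case.

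*Reversible chains.* Here $\ell\ge2$. The function $|x^\ell(1+x)/2|$ is at most $2/27$ on $[-1,0]$ and at most $e^{-3}$ for $0\le x\le1-\gamma$. Thus $\|Q-\Pi\|\le1/8$.

Next we use the forward-backward argument of Lyons and Zheng (1988). The triples $(W_0,z_1,W_1)$ and $(W_1,z_1,W_0)$ have the same law, so $\xi^*:=z_1+g(W_0)-g(W_1)$ has the law of $\xi_1$. From $z_1=(\xi_1+\xi^*)/2$ we get $\mathbb E\Phi(z_1)\le2\mathbb E\Phi(\xi_1)$. From $g(W_1)-g(W_0)=(\xi_1-\xi^*)/2$ we get $\frac74\|g\|^2\le\|g(W_1)-g(W_0)\|^2\le\delta^2$.

*Non-reversible chains.* If $k$ attains the maximum defining $\gamma_{\rm ps}$, then $k\gamma_{\rm ps}\le1$ and
$$\|P^j-\Pi\|\le(1-k\gamma_{\rm ps})^{\lfloor j/k\rfloor/2}\le e^{(1-j\gamma_{\rm ps})/2}\le\tfrac18\quad\text{for }j\ge6/\gamma_{\rm ps}.$$
This gives $\|Q-\Pi\|\le1/8$. Applying (A.3) to $P^{\lceil6/\gamma_{\rm ps}\rceil}$ in the series $\hat f=\sum_jP^j\bar f$, we also get $\|\hat f\|_4\le2\lceil6/\gamma_{\rm ps}\rceil D\le14D/\gamma_{\rm ps}$. So $\|g\|_4\le\alpha\bar\sigma\sqrt\ell\le\delta$. As $\Phi(x+y)\le16(\Phi(x)+\Phi(y))$, it follows that $\mathbb E\Phi(z_1)\le16\,\mathbb E\Phi(\xi_1)+256\delta^4$.

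*Conclusion.* We claim that, with $K_1:=2+4C_2$,
$$\mathbb P(|\hat Z-\mu|\ge t)\le2\exp\left[-\frac{nt^2}{2\bar\sigma^2+K_1\bar\ell t^2}\right].\tag{A.4}$$
If $n\alpha t<2\log2$, the right side exceeds 1. Otherwise $r\delta^2\ge n\alpha t-2\delta^2$, which is at least 1 and at least $n\alpha t(1-2\delta^2)$. Proposition A.1 then gives
$$-\log\mathbb Ee^{\Psi(\mu+t)}\ge\frac{n\alpha t}2(1-C_2\delta^2)\ge\frac{nt^2}{2(\bar\sigma^2+t^2)(1+2C_2\delta^2)}\ge\frac{nt^2}{2\bar\sigma^2+K_1\bar\ell t^2},$$
where we used $(\bar\sigma^2+t^2)\delta^2=\bar\ell t^2$. Since $\psi$ is odd, replacing $f$ by $-f$ gives the same bound for $-\Psi(\mu-t)$. The event $\sum_j\ell_j\le r\bar\ell$ has probability at least $1/2$ by symmetry, so conditioning on it at most doubles both expectations. Lemma 3.1 proves (A.4).

If $t>t_1:=\delta_0\bar\sigma/\sqrt{\bar\ell}$, the estimator is built with $t_1$. By (A.4) at $t_1$, its error probability is at most $2\exp[-n/(K_2\bar\ell)]$, where $K_2:=K_1+2/\delta_0^2$. So (A.4) holds for every $t$ with $K_2$ in place of $K_1$. Finally, $\bar\ell$ is at most an absolute multiple of $1/\gamma$ or of $\tau$, respectively. ∎

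### A.2 Proof of Proposition A.1

Throughout, $c,C>0$ and the constants in $O(\cdot)$ are absolute, and $\delta$ is sufficiently small. Note that $\delta\le\rho$ and $\rho^2\le2\delta$.

**A smooth majorant.** For $y\ne0$ we have $e^{\psi(y)}<1+y+y^2/2$. On $[-1,1]$ this follows from $e^{\psi(y)}=y+\sqrt{1+y^2}$, and elsewhere from $\sqrt2-1<1/2$ and $\sqrt2+1<5/2$. By modifying $e^\psi$ in small neighbourhoods of $\pm1$, fix a smooth $w\ge e^\psi$ that satisfies the same strict inequality. Then $w$ and its derivatives are bounded, and $w(0)=w'(0)=1$. Let
$$R(y):=1+y+\frac{y^2}2-w(y),\qquad\chi(y):=\cos y-1+\frac{y^2}2.$$
Near zero, $R(y)=y^4/8+O(y^6)$ and $\chi(y)=y^4/24-y^6/720+O(y^8)$. For $y\ne0$, we have $R(y)>0$ and $0<\chi(y)<y^4/24$. Both functions are asymptotic to $y^2/2$ at infinity. Therefore
$$R(y)\ge\frac{y^4}{8(1+Cy^2)},\qquad\chi(y)\le\frac{y^4}{24(1+cy^2)}.$$
We can thus fix an absolute constant $a\ge1$ such that
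$$R(y)\ge3a^{-4}\chi(ay)\ge c\,\Phi(y)\quad\text{for all }y.\tag{A.5}$$

**Moment estimates.** For any random variable $U$,
$$\big\||U|\wedge1\big\|_4^4,\quad\big\|U^2\wedge|U|\big\|_2^2,\quad\big\||U|^3\wedge|U|\big\|_{4/3}^{4/3}\quad\text{are all at most }\mathbb E\Phi(U).\tag{A.6}$$
Put $S_j:=z_1+\dots+z_j$, $M_j:=\xi_1+\dots+\xi_j$ and $v_j:=\mathbb ES_j^2$. Let
$$g_j:=\mathbb E[S_j\mid W_0=\cdot\,]=g-Q^jg,\qquad g_j^*:=\mathbb E[S_j\mid W_j=\cdot\,].$$
The time-reversed sequence is also Markov additive, with operator $Q^*$. We have $g_j=\sum_{i<j}(Q-\Pi)^ig_1$, and likewise for $g_j^*$. As $\|z_1\|\le3\delta$, both have norm at most $C\delta$.

Squaring the identity $S_j+g(W_j)=M_j+g(W_0)$ and taking means gives
$$v_j+2\langle g_j^*,g\rangle=j\,\mathbb E\xi_1^2.\tag{A.7}$$
In particular $v_j=j\,\mathbb E\xi_1^2+O(\delta^2)$, and $v_j\le C\delta$ for $j\le3/\delta$.

Split $z_1=z'+z''$ with $z':=z_1\mathbf 1\{|z_1|\le1\}$. By (A.2), $\|z'\|_4\le C\rho$ and $\|z''\|_2\le C\rho^2$. The series for $g_j$ and (A.3) then give decompositions
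$$g_j=g_j'+g_j'',\qquad\|g_j'\|_4\le C\rho,\qquad\|g_j''\|_2\le C\rho^2.\tag{A.8}$$
The same holds for $g=g_\infty$, so $\pi(\Phi(g))\le C\rho^4$.

The first lemma measures how much a batch depends on its starting state. For a function $F$, write $F_j:=\mathbb E[F(S_j)\mid W_0=\cdot\,]$ and $F_j^\circ:=F_j-\pi(F_j)$. For $F(x)=\cos ax$ and $F(x)=\sin ax$, we denote $F_j$ by $\mathrm{co}_j$ and $\mathrm{si}_j$, and their means by $c_j$ and $s_j$. Since $\mathbb ES_j=0$, we have $c_j=1+O(\delta)$ and $s_j=O(\delta)$ for $j\le3/\delta$.

**Lemma A.2.** *Let $0\le j\le3/\delta$.*

(a) *If $|F|,|F'|\le C$, then $\|F_j^\circ\|_4=O(\rho)$.*

(b) *If $|F'|,|F''|,|F'''|\le C$ and $|F'(0)|\le C\delta$, then $\|F_j^\circ\|_2=O(\rho^2)$.*

(c) *The function $e_j:=\mathrm{si}_j^\circ-ac_jg_j$ satisfies $\|e_j\|_{4/3}=O(\rho^3)$. Also $s_j=O(j\rho^3)$.*

*Parts (a) and (b) hold for the time-reversed sequence as well.*

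*Proof.* Conditioning on the first step gives
$$F_j=QF_{j-1}+D_j,\qquad D_j:=\mathbb E[F(S_j)-F(S_j-z_1)\mid W_0=\cdot\,].$$
Since $F_0^\circ=0$, (A.3) implies $\|F_j^\circ\|_p\le4\max_{i\le j}\|D_i\|_p$.

(a) The difference in $D_j$ is $O(|z_1|\wedge1)$, so (A.6) applies.

(b) Let $H:=(F')_{j-1}$. Taylor's formula and the Markov property give
$$D_j=\mathbb E\big[z_1H(W_1)+O(z_1^2\wedge|z_1|)\mid W_0=\cdot\,\big].$$
The function $H$ is bounded, and $\pi(H)=F'(0)+O(v_{j-1})=O(\delta)$. Part (a), applied to $F'$, therefore gives $\|H\|_4=O(\rho)$. Hence
$$\|z_1H(W_1)\|_2\le\|z'\|_4\|H\|_4+\|z''\|_2\|H\|_\infty=O(\rho^2),$$
and $\|D_j\|_2=O(\rho^2)$ by (A.6). For the cosine, this shows that $\|\mathrm{co}_j^\circ\|_2=O(\rho^2)$ and $c_j-c_{j-1}=O(\rho^2)$.

(c) For the sine, the addition formula gives
$$D_j=ac_{j-1}g_1+\mathbb E\big[c_{j-1}(\sin az_1-az_1)+\sin(az_1)\,\mathrm{co}_{j-1}^\circ(W_1)+(\cos az_1-1)\,\mathrm{si}_{j-1}(W_1)\mid W_0=\cdot\,\big].$$
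By (a), $\|\mathrm{si}_{j-1}\|_4=O(\rho)$. By (A.6) and Hölder's inequality, the three terms in the bracket have $L^{4/3}$ norms $O(\rho^3)$, $O(\rho\cdot\rho^2)$ and $O(\rho^2\cdot\rho)$. Taking means gives $s_j-s_{j-1}=O(\rho^3)$. Using $g_j=Qg_{j-1}+g_1$, we also get, in $L^{4/3}$,
$$e_j=(Q-\Pi)e_{j-1}+a(c_{j-1}-c_j)g_j+O(\rho^3).$$
The middle term is $O(\rho^2\delta)$ and $e_0=0$, so (A.3) finishes the proof of (c).

The proofs of (a) and (b) used only (A.3), the law of $z_1$, and the bounds on $v_j$. These are unchanged by time reversal. ∎

The second lemma is the lower bound on the remainder. Its first term is the Gaussian value, and its second term will absorb the errors of order $\rho^3$.

**Lemma A.3.** *Let $1/\delta\le k\le3/\delta$ and $d:=k\delta^2$. Then*
$$\mathbb ER(S_k-d)\ge\tfrac38v_k^2+c\rho^4/\delta-C\rho^3.$$

*Proof.* Let $L$ be a positive integer, and put $\rho_L:=(\mathbb E\Phi(S_L))^{1/4}$. Until $L$ is fixed, the constants do not depend on it.

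*Step 1: $\rho_L^4$ grows linearly in $L$.* Define $\Gamma$ by $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''(x)=x^2\wedge1$. Then $\Gamma\le\Phi$, and
$$\Gamma(x+y)-\Gamma(x)-\Gamma'(x)y=y^2\int_0^1(1-s)\big((x+sy)^2\wedge1\big)\,ds\ge\frac{\Phi(y)}{512},$$
because $|x+sy|\ge|y|/8$ on a subset of $[0,1/2]$ of measure at least $1/4$. Summing along the martingale $M$ gives $\mathbb E\Phi(M_L)\ge L(\rho^4-\delta^4)/512$. On the other hand, $M_L=S_L+g(W_L)-g(W_0)$ gives $\mathbb E\Phi(M_L)\le C(\rho_L^4+\rho^4)$. Thus
$$\rho_L^4\ge cL(\rho^4-\delta^4)-C\rho^4.\tag{A.9}$$

*Step 2: a recursion for $c_j$.* For $j+L\le k$,
$$c_{j+L}=\mathbb E[\cos(aS_L)\,\mathrm{co}_j(W_L)]-\mathbb E[\sin(aS_L)\,\mathrm{si}_j(W_L)].$$
Substitute $\mathrm{co}_j=c_j+\mathrm{co}_j^\circ$ and $\mathrm{si}_j=s_j+e_j+ac_jg_j$. This gives $c_{j+L}=c_jc_L-a^2c_j\mathbb E[S_Lg_j(W_L)]+\mathcal E$, where
$$\begin{aligned}\mathcal E={}&\mathbb E[(\cos aS_L-1)\,\mathrm{co}_j^\circ(W_L)]-s_js_L-\mathbb E[\sin(aS_L)\,e_j(W_L)]\\&-ac_j\mathbb E[(\sin aS_L-aS_L)\,g_j(W_L)].\end{aligned}$$
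Use (A.6) with $U=S_L$, Lemma A.2, (A.8), and $s_L=\mathbb E(\sin aS_L-aS_L)$. The four terms are, in order,
$$O(\rho_L^2\rho^2),\qquad O(\delta\rho_L^3),\qquad O(\rho_L\rho^3),\qquad O(\rho_L^3\rho+\rho_L^2\rho^2).$$
By (A.5), $c_L\ge1-a^2v_L/2+c\rho_L^4$. Also $v_{j+L}-v_j=v_L+2\mathbb E[S_Lg_j(W_L)]$ and $c_j\ge1/2$. Young's inequality absorbs $\mathcal E$, and with $\Delta_j:=a^2(v_{j+L}-v_j)/2$ we obtain
$$c_{j+L}\ge c_j(1-\Delta_j)+c\rho_L^4-C\rho^4.$$
By (A.9), we can now fix an absolute $L$ for which
$$c_{j+L}\ge c_j(1-\Delta_j)+\rho^4-C\delta^4.$$

*Step 3: iteration.* Let $b_j:=e^{a^2v_j/2}c_j$. By (A.7), $\Delta_j=O(\delta^2)$, so $e^{\Delta_j}(1-\Delta_j)\ge1-C\delta^4$. Therefore $b_{j+L}\ge b_j+\rho^4-C\delta^4$. For $j<L$, the inequality $c_j\ge1-a^2v_j/2$ gives $b_j\ge1-C\delta^4$. After $\lfloor k/L\rfloor$ steps we reach $b_k\ge1+c\rho^4/\delta-C\delta^3$. Expanding $e^{-a^2v_k/2}$ yields
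$$\mathbb E\chi(aS_k)=c_k-1+\frac{a^2v_k}2\ge\frac{a^4v_k^2}8+\frac{c\rho^4}\delta-C\delta^3.$$
It remains to insert the shift $d$. We have
$$\mathbb E\chi(a(S_k-d))-\mathbb E\chi(aS_k)=\Big[\frac{a^2d^2}2-(1-\cos ad)c_k\Big]+s_k\sin ad.$$
The bracket is non-negative, and $s_k\sin ad=O(dk\rho^3)=O(\rho^3)$ by Lemma A.2(c). Now apply (A.5). ∎

*Proof of Proposition A.1.* For a batch of $k$ pieces, let $d:=k\delta^2$ and define
$$T_kh:=\mathbb E[w(S_k-d)h(W_k)\mid W_0=\cdot\,].$$
If the batch sizes are $k_1,\dots,k_m$, the expectation to be bounded is at most $\pi(T_{k_1}\cdots T_{k_m}1)$. We decompose $T=T_k$ by writing
$$A:=\pi(T1),\qquad\varphi:=T1-A,\qquad\varphi^*:=T^*1-A,\qquad T^\circ:=(I-\Pi)T(I-\Pi).$$

*The first three parts.* Since $w(y)=1+y+O(y^2)$, we have $A=1+O(\delta)$. Apply Lemma A.2(b) to $F(x)=w(x-d)-x$ in both time directions. As $\|g_k-g\|\le8^{-k}\delta$, this gives
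$$\|\varphi-g\|=O(\rho^2),\qquad\|\varphi^*-g_k^*\|=O(\rho^2).\tag{A.10}$$
In particular $\|\varphi\|$ and $\|\varphi^*\|$ are $O(\delta)$.

*The part $T^\circ$.* We show that $\|T^\circ\|=O(\delta)$. Let $h,h'$ be centred with norm 1. Put $j:=\lfloor k/3\rfloor$, $U:=S_j$, $U':=S_k-S_{k-j}$ and $y:=S_{k-j}-S_j-d$. Since $w$, $w'$ and $w''$ are bounded,
$$w(S_k-d)=w(y+U)+w(y+U')-w(y)+O\big((|U|\wedge1)(|U'|\wedge1)\big).$$
Multiply by $h(W_0)h'(W_k)$ and take means. Functions of two parts of the sequence separated by at least $j$ transitions have correlation at most $8^{-j}$ in absolute value. In each of the first three terms, either $h(W_0)$ or $h'(W_k)$ is separated in this way from the other factors, so these terms contribute $O(8^{-j})$. The last term contributes at most
$$C\,\mathbb E|h(W_0)U|\;\mathbb E|h'(W_k)U'|+C8^{-j}\le Cv_j+C8^{-j}=O(\delta).$$

*The growth factor of one batch.* Let $\eta:=k\,\mathbb E\xi_1^2\le d\le3\delta$. The definition of $R$, (A.7) and Lemma A.3 give
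$$\begin{aligned}A+\langle g_k^*,g\rangle&=1-d+\frac{d^2}2+\frac\eta2-\mathbb ER(S_k-d)\\&\le1-d+\frac{d^2}2+\frac\eta2-\frac{3\eta^2}8-\frac{c\rho^4}\delta+C\rho^3,\end{aligned}$$
where we used $v_k^2=\eta^2+O(\delta^3)$. The right side increases with $\eta$ on $[0,d]$. Setting $\eta=d$ and using $1-d/2+d^2/8=e^{-d/2}+O(\delta^3)$, we get
$$A+\langle g_k^*,g\rangle\le e^{-d/2}-c\rho^4/\delta+C\rho^3.\tag{A.11}$$

*Multiplying the operators.* For centred $h$ with $\|h\|\le1$,
$$T(1+h)=\Lambda\,(1+h^+),\qquad\Lambda:=A+\langle\varphi^*,h\rangle,\qquad h^+:=\frac{\varphi+T^\circ h}\Lambda.$$
Here $\Lambda=1+O(\delta)$, and $h^+$ is centred with $\|h^+\|=O(\delta)$.

Start from $h=0$ and apply $T_{k_m},\dots,T_{k_1}$ in turn. Then $\pi(T_{k_1}\cdots T_{k_m}1)$ is the product of the factors $\Lambda$, and every $h$ that occurs has norm $O(\delta)$. Substituting this into the formula for $h^+$ and using (A.10) shows that $\|h^+-g\|=O(\rho^2)$ at every step. So at every step but the first, $\Lambda=A+\langle g_k^*,g\rangle+O(\rho^3)$, and (A.11) yields
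$$\Lambda\le e^{-d/2}+C\rho^3-c\rho^4/\delta\le e^{-d/2}+O(\delta^3).$$
The last inequality holds because $C\rho^3-c\rho^4/\delta$ is negative unless $\rho\le C\delta/c$. At the first step there is an additional error $O(\delta^2)$.

Since $m\le r\delta$, the logarithm of the product is at most $-r\delta^2/2+O(r\delta^4+\delta^2)$. The assumption $r\delta^2\ge1$ gives $\delta^2\le r\delta^4$, which completes the proof. ∎

### A.3 Proof of Theorem 2.4

Let $y:=\tilde\alpha(f-\mu-t)$ and $\tilde w:=e^{\tilde\psi(y)}$, which are functions on the state space. By Jensen's inequality,
$$\pi(\omega(y))\le-\tilde\alpha t+\sqrt{1+\tilde\alpha^2(V+t^2)}=\kappa.$$
We have $\beta-\lambda\tilde w=(\beta^2-\lambda^2)/(\beta+\lambda\omega(y))>0$. Using $\beta^2-\lambda=(1-\lambda)\kappa\beta$, we obtain
$$\pi\left(\frac{(1-\lambda)\tilde w}{\beta-\lambda\tilde w}\right)=\frac{(1-\lambda)\big(\lambda+\beta\,\pi(\omega(y))\big)}{\beta^2-\lambda^2}\le1.\tag{A.12}$$

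We show that (A.12) implies $\mathbb E\prod_{i<n}\tilde w(Y_i)\le\beta^n$. The integrand in (A.12) is an increasing convex function of $\tilde w$, equal to 1 at $\beta$. So $\pi(\tilde w)\le\beta$, and by truncation and monotone convergence we may assume that $\tilde w$ is bounded.

Define $\mathcal N(h)^2:=\lambda\|h\|^2+(1-\lambda)\pi(h)^2$. The Cauchy–Schwarz inequality and (A.12) give $(1-\lambda)\pi(\tilde w^{1/2}h)^2\le\pi((\beta-\lambda\tilde w)h^2)$, that is,
$$\mathcal N(\tilde w^{1/2}h)^2\le\beta\|h\|^2.$$
Let $T:=\tilde w^{1/2}P\tilde w^{1/2}$. If $\|P-\Pi\|\le\lambda$, splitting off the means shows that $|\langle h,Ph'\rangle|\le\mathcal N(h)\mathcal N(h')$, and so $\|T\|\le\beta$.

In the reversible case, $T$ is self-adjoint and preserves positivity. Its norm is therefore the supremum of $\langle h,Th\rangle$ over $h\ge0$ with $\|h\|=1$. Since $\langle h,Ph\rangle\le\mathcal N(h)^2$, again $\|T\|\le\beta$. In both cases,
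$$\mathbb Ee^{\Psi(\mu+t)}=\langle\tilde w^{1/2},T^{n-1}\tilde w^{1/2}\rangle\le\beta^n.$$
The same argument applies to $-f$, and Lemma 3.1 gives the first inequality in (2.4).

For the second, put $I:=\log(1/\beta)$ and $F(x):=1-e^{-x}+\lambda(e^x-1)$. The equation for $\beta$ reads $F(I)=(1-\lambda)(1-\kappa)$. On $[0,I]$ we have $F'\ge2\sqrt\lambda$ and $1+\lambda-F'(x)=(1-e^{-x})(1-\lambda e^x)\ge0$. Hence
$$2\sqrt\lambda\,I\le(1-\lambda)(1-\kappa)\le(1+\lambda)I.\tag{A.13}$$
With $x:=t^2/V$,
$$\frac1{1-\kappa}=\frac{1+x+\sqrt{1+x}}x\in\Big[\frac2x+1,\ \frac2x+\frac32\Big].\tag{A.14}$$
The upper bounds in (A.13) and (A.14) give the claim. ∎

### A.4 Proof of Theorem 2.6

We use the classical two-point method. Let $b:=\sqrt{V+t^2}$, take the state space $\{-b,b\}$, and let $f(x)=x$. Let $\pi_\pm$ be the distributions with means $\pm t$, and put $P_\pm:=\lambda I+(1-\lambda)\Pi_\pm$. Both chains have the stated parameters.

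Since $\pi_+(x)\pi_-(x)=\kappa^2/4$, the matrix $\sqrt{P_+(x,y)P_-(x,y)}$ has off-diagonal entries $(1-\lambda)\kappa/2$ and diagonal entries $\sqrt{\lambda+(1-\lambda)^2\kappa^2/4}$. It therefore equals $\beta H$, where $H$ is a symmetric stochastic matrix with positive entries. For the stationary path laws of length $n$, this means that $\sqrt{\mathbb P_+\mathbb P_-}=\kappa\beta^{n-1}\mathbb P_H$.

No number is at distance less than $t$ from both means. So the two error probabilities of any estimator sum to at least
$$\sum_{\text{paths}}\min(\mathbb P_+,\mathbb P_-)=\kappa\beta^{n-1}\,\mathbb E_He^{-|\mathcal L|},\qquad\mathcal L:=\frac12\log\frac{\mathbb P_+}{\mathbb P_-}.$$
Exchanging the two states preserves $\mathbb P_H$ and changes the sign of $\mathcal L$, so $\mathbb E_H\mathcal L=0$. Also, $\mathcal L$ is a sum of $n$ bounded terms with geometrically decaying correlations, so $\mathbb E_H|\mathcal L|=O(\sqrt n)$. Jensen's inequality gives the lower bound $\beta^ne^{-O(\sqrt n)}$, with a constant depending only on $\lambda$, $V$ and $t$.

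For part 1, use $F$ and $I$ from Section A.3. We have $F(I)\ge(1+\lambda)I-\gamma I^2/2$. Dividing by $IF(I)$ and using (A.13) and (A.14),
$$\frac1I\ge\frac{1+\lambda}{\gamma(1-\kappa)}-\frac\gamma{4\sqrt\lambda}\ge\frac{2\sigma^2}{t^2}+\frac{1+\lambda}\gamma-\frac\gamma{4\sqrt\lambda}\ge\frac{2\sigma^2}{t^2}+\frac1\gamma,$$
where the last step uses $\gamma\le1/2\le\lambda$.

For part 2, (A.13) gives $(1-\lambda)/I\to2/(1-\kappa)$ as $\lambda\to1$. By the identity in (A.14), this limit is $4V/t^2+3+O(t^2/V)$. ∎
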